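# DENSE FACETS OF PERTURBED LINEAR INFINITE INEQUALITY SYSTEMS AND A CHARACTERIZATION OF ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coderivative of the feasible solution map of a linear infinite inequality system takes its values in a space of finitely additive measures. We ask whether small perturbations of the data make the facets dense in the boundary of the feasible set. The measures then reduce to multiples of a single Dirac measure at each point of an open dense part of the boundary. The coefficients are assumed to be bounded, and the strong Slater condition is imposed. For bounded perturbations of the right-hand side the answer is a dichotomy. If the decision space is Asplund, the right-hand sides for which the facets fail to be dense within a given ball form a porous set. Every other Banach space carries a system such that, for a dense set of small perturbations, no constraint is active on a whole open piece of the boundary. For weak* compact coefficient sets we give a criterion in terms of the initial data. If the coefficients may be perturbed as well, the corresponding exceptional set is nowhere dense in every Banach space. The latter construction also shows that, on every real Banach space, the equivalent norms with Lindenstrauss's property $(\beta)$ are dense. Hence every real Banach space is almost Asplund.

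**Key words.** semi-infinite and infinite programming, linear infinite inequality systems, coderivatives, Asplund spaces, porosity, renorming

**AMS subject classifications.** 90C34, 49J53, 46B22, 46B03

## 1. Introduction.

Consider the feasible solution map of a parametric *infinite* system of linear inequalities

$$\mathcal F(p):=\{x\in X\mid \langle a_t^*,x\rangle\le b_t+p_t,\ t\in T\},\qquad p=(p_t)_{t\in T},\tag{1.1}$$

where $X$ is a real Banach space and $T$ is a nonempty index set. Our standing assumptions are the following.

- The coefficients $a_t^*\in X^*$ are *bounded*. We fix $M\ge1$ with $\|a_t^*\|\le M$ for all $t\in T$.
- The function $b\colon T\to\mathbb R$ is arbitrary.
- The parameter $p$ belongs to the space $l_\infty(T)$ with the supremum norm.

Cánovas, López, Mordukhovich, and Parra [2] computed the coderivative of $\mathcal F$. They proved that, under the strong Slater condition, its norm equals the exact Lipschitzian bound of $\mathcal F$. A notable feature of their theory is that it needs *no Asplund assumption*, either on $X$ or on $l_\infty(T)$. In exchange, the formulas involve weak* closures, and the coderivative may contain finitely additive measures that do not belong to $l_1(T)$. Such measures cannot be discarded. At a boundary point where no constraint is active, for instance, every finite subsystem has Lipschitzian bound zero, while the whole system has a positive one.

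The opposite situation occurs at a *facet point*, where one constraint is active and all the others are uniformly inactive. There the coderivative is generated by one Dirac measure, and the exact Lipschitzian bound is $\|a_t^*\|^{-1}$. This suggests the following question.

*Are the facet points dense in the boundary of $\mathcal F(p)$ for most right-hand sides $p$, and does this property survive further small perturbations?*

We show that the Asplund property of $X$, which plays no role in the formulas of [2], is exactly what decides this question. Our results, all for parameters satisfying the strong Slater condition, are as follows.

- If $X$ is Asplund, the parameters for which the facet points fail to be dense within a given ball form a *porous* set. If $X$ is not Asplund, there is a system such that, for a *dense* set of small $p$, no constraint is active on a nonempty open piece of the boundary (Theorem 3.5).
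- For a fixed weak* compact set of coefficients, the first alternative holds for all $b$ if and only if this set is fragmented by the norm (Theorems 3.2 and 3.4).
- If $X$ is separable or weakly compactly generated, the exceptional set is still $\sigma$-porous. If $X$ contains a copy of $l_1(\mathfrak c)$, it can be the whole parameter space (Corollary 3.6 and Example 3.7).

These obstructions are specific to the model of [2], in which the coefficients are fixed. Consider instead the fully perturbed system

$$\langle a_t^*+u_t,x\rangle\le b_t+p_t,\quad t\in T,\qquad \pi=(u,p)\in l_\infty(T,X^*)\times l_\infty(T),\tag{1.2}$$

with $\|\pi\|:=\max\{\sup_t\|u_t\|,\|p\|\}$. For this system the exceptional set associated with a given ball is nowhere dense in *every* Banach space (Theorem 4.2).

The analysis of [2] was extended to optimality conditions in [3], to block perturbations in [4], and to convex multifunctions in [15]. Recent formulas in terms of almost active constraints can be found in [5]. These works describe the dual objects at a prescribed parameter. Systems that behave locally like finite ones were studied in finite dimensions in [1], and the genericity theorems of [10, 12] concern uniqueness and well-posedness of optimal solutions. We know of no earlier study of the generic boundary structure of (1.1) in infinite dimensions.

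The closest results come from renorming theory. Norms with Lindenstrauss's property $(\beta)$ [14] are Fréchet differentiable on an open dense set; see [16]. Partington [18] proved that every Banach space is $(3+\varepsilon)$-isomorphic to a space with this property. Schachermayer [19] obtained the constant $1+\varepsilon$ for superreflexive spaces. Related renormings of separable Asplund spaces appear in [8], and approximation by norms that are locally linear at countably many prescribed points appears in [13]. A space is *almost Asplund* if a residual set of its equivalent norms consists of norms that are Fréchet differentiable on a dense $G_\delta$ set. This property was established in [9] for spaces whose dual has the weak* Mazur intersection property; see also the survey [11]. Our construction gives both the constant $1+\varepsilon$ and the almost Asplund property for all real Banach spaces (Corollary 4.3). We have not found either statement in the literature.

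The paper proceeds as follows. Section 2 relates facet points to coderivatives and provides two reduction lemmas. Section 3 treats perturbations of the right-hand side. Section 4 treats system (1.2) and the application to norms.

We write $\mathbb B$ for the closed unit ball of the space in question, $B_r$ for the open ball of radius $r$ about the origin of $X$, $\operatorname{bd}$ for the boundary, and $\operatorname{cl}^*$ for the weak* closure. The dual of $l_\infty(T)$ is identified with the space of bounded finitely additive measures on $T$. The symbols $\delta_t$, $\chi_S$, and $\mathfrak c$ denote a Dirac measure, a characteristic function, and the cardinality of the continuum. By convention, $\sup\emptyset=-\infty$.

## 2. Basic notions and preliminary results.

Define the *slacks* and the *$\varepsilon$-active index sets* of (1.1) by

$$s_t(p,x):=b_t+p_t-\langle a_t^*,x\rangle,\qquad T_\varepsilon(p,x):=\{t\in T\mid s_t(p,x)\le\varepsilon\},\quad\varepsilon\ge0.$$

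The *strong Slater condition* holds at $p$ if $\inf_t s_t(p,\widehat x)>0$ for some $\widehat x\in X$, called a strong Slater point. Let $\Omega$ be the open set of all such parameters. For $p\in\Omega$ we have

$$\operatorname{bd}\mathcal F(p)=\Big\{x\in X\ \Big|\ \inf_{t\in T}s_t(p,x)=0\Big\}.\tag{2.1}$$

Indeed, the infimum in (2.1) is a continuous concave function of $x$ that takes a positive value.

**DEFINITION 2.1** (facet points and singular points). *Let $p\in\Omega$. A point $x\in\operatorname{bd}\mathcal F(p)$ is a* facet point *if $T_\varepsilon(p,x)$ is a singleton for some $\varepsilon>0$. It is* singular *if $T_\varepsilon(p,x)$ is infinite for all $\varepsilon>0$. The parameter $p$ is* $r$-faceted *if every point of $B_r\cap\operatorname{bd}\mathcal F(p)$ is a limit of facet points. It is* faceted *if it is $r$-faceted for all $r>0$.*

We denote by $N_r$ the set of $p\in\Omega$ that are not $r$-faceted. The same definitions apply to system (1.2), for which the corresponding sets are denoted by $\widetilde\Omega$ and $\widetilde N_r$.

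Since the graph of $\mathcal F$ is convex, its *coderivative* at a point $(p,x)$ of the graph is

$$D^*\mathcal F(p,x)(x^*)=\{p^*\in l_\infty(T)^*\mid\langle p^*,q-p\rangle\le\langle x^*,y-x\rangle\text{ whenever }y\in\mathcal F(q)\}.$$

The *exact Lipschitzian bound* $\operatorname{lip}\mathcal F(p,x)$ is the infimum of all $\ell\ge0$ such that $\mathcal F(q)\cap V\subset\mathcal F(q')+\ell\|q-q'\|\mathbb B$ for some neighborhood $V$ of $x$ and all $q,q'$ near $p$. By [2, Corollary 4.7], for $p\in\Omega$ and $x\in\mathcal F(p)$ we have

$$\operatorname{lip}\mathcal F(p,x)=\sup\{\|p^*\|\mid p^*\in D^*\mathcal F(p,x)(x^*),\ \|x^*\|\le1\}.\tag{2.2}$$

The next proposition expresses Definition 2.1 in these terms. The description of the coderivative in its proof is a reformulation of [2, Theorem 3.2].

**PROPOSITION 2.2** (coderivatives at facet points and singular points). *Let $p\in\Omega$ and $x\in\operatorname{bd}\mathcal F(p)$.*

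(i) *Let $x$ be a facet point with active index $t$. Then so are all nearby boundary points. The set $D^*\mathcal F(p,x)(x^*)$ equals $\{-\lambda\delta_t\}$ if $x^*=-\lambda a_t^*$ with $\lambda\ge0$, and it is empty otherwise. Moreover, $\operatorname{lip}\mathcal F(p,x)=\|a_t^*\|^{-1}$.*

(ii) *The point $x$ is singular if and only if the range of $D^*\mathcal F(p,x)$ is not contained in $l_1(T)$.*

(iii) *If $T_0(p,x)=\emptyset$, then $x$ is singular, this range meets $l_1(T)$ only at the origin, and $\operatorname{lip}\mathcal F(p,x)\ge1/M$.*

*Proof.* Define $A\colon X\to l_\infty(T)$ by $Ay:=(\langle a_t^*,y\rangle)_{t\in T}$, and put $h:=q-p-A(y-x)$. Then $y\in\mathcal F(q)$ means that $h_t\ge-s_t(p,x)$ for all $t$, with no further restriction on $y$. Hence $-\mu\in D^*\mathcal F(p,x)(x^*)$ if and only if $x^*=-A^*\mu$ and $\langle\mu,h\rangle\ge0$ for all such $h\in l_\infty(T)$. The last condition is equivalent to

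$$\mu\ge0\quad\text{and}\quad\mu\big(T\setminus T_\varepsilon(p,x)\big)=0\ \text{ for all }\varepsilon>0.\tag{2.3}$$

To see the necessity, test with $h\ge0$ and with $h=-\varepsilon\chi_{T\setminus T_\varepsilon(p,x)}$. For the sufficiency, note that (2.3) gives $\langle\mu,h\rangle\ge-\varepsilon\mu(T)$ for every $\varepsilon>0$.

At a facet point the measures satisfying (2.3) are $\lambda\delta_t$ with $\lambda\ge0$, and $a_t^*\ne0$ by the strong Slater condition. Assertion (i) now follows from (2.2) and the fact that the slacks are $M$-Lipschitzian in $x$.

If $x$ is not singular, (2.3) forces $\mu$ to have finite support. If $x$ is singular, some free ultrafilter contains all the sets $T_\varepsilon(p,x)$ with $\varepsilon>0$. It defines a measure $\mu\notin l_1(T)$ satisfying (2.3), with $\|\mu\|=1$ and $\|A^*\mu\|\le M$. This proves (ii) and, by (2.2), the estimate $\operatorname{lip}\mathcal F(p,x)\ge1/M$ at singular points.

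Finally, if $T_0(p,x)=\emptyset$, then $x$ is singular by (2.1), and (2.3) gives $\mu(\{t\})=0$ for all $t$. This proves (iii). ∎

We measure the size of the exceptional sets in the following way.

**DEFINITION 2.3** (porosity). *A subset $N$ of a normed space is* porous of order $k$ *at $z$ if there is $c>0$ such that, for all small $\varepsilon>0$, the ball $z+\varepsilon\mathbb B$ contains a ball of radius $c\varepsilon^k$ disjoint from $N$. For $k=1$ we simply say* porous.

A subset of $\Omega$ is called *porous* if it is porous at every point of $\Omega$, and *$\sigma$-porous* if it is a countable union of such sets. A set that is porous of some order at each of its points is nowhere dense.

A nominal perturbation can always be absorbed into the data, so it suffices to study porosity at the origin. The next lemma allows us to assume in addition that $b_t=1$.

**LEMMA 2.4** (reduction to unit right-hand sides). *Let $0\in\Omega$ and $r>0$. There are $R\ge1$, a set $T'\subset T$, and a bounded family of positive numbers $(\lambda_t)_{t\in T'}$ with the following property. If the set $N_R$ of the system with data $(\lambda_ta_t^*,1)$, $t\in T'$, is porous of order $k$ at the origin, then so is the set $N_r$ of the original system. The same holds for $\widetilde N_R$ and $\widetilde N_r$.*

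*Proof.* Take a strong Slater point $\widehat x$, and put

$$\beta_t:=s_t(0,\widehat x),\qquad R:=r+\|\widehat x\|+1,\qquad T':=\{t\mid\beta_t\le(M+1)R+2\},\qquad\lambda_t:=1/\beta_t.$$

If $\|\pi\|\le1$, the slacks with indices outside $T'$ exceed $1$ on $B_r$. These constraints therefore affect neither the boundary points nor the facet points in $B_r$. In particular, there is nothing to prove if $T'$ is empty.

For $t\in T'$, the slack of (1.2) at $x$ is $\beta_t$ times the slack of the new system at $x-\widehat x$ under the perturbation

$$\Lambda(u,p):=\big(\lambda_tu_t,\ \lambda_t(p_t-\langle u_t,\widehat x\rangle)\big)_{t\in T'}.$$

The numbers $\beta_t$, $t\in T'$, are bounded above and bounded away from zero. Hence a small $\pi$ is $r$-faceted whenever $\Lambda\pi$ is $R$-faceted.

The bounded linear operator $\Lambda$ has a bounded linear right inverse $E$, obtained by solving for $(u_t,p_t)$ on $T'$ and extending by zero. Both operators preserve the condition $u=0$. The preimage under $\Lambda$ of a ball of radius $\rho$ about $w$ contains the ball of radius $\rho/\|\Lambda\|$ about $Ew$. This transfers the porosity. ∎

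Suppose now that $b_t=1$ for all $t$. For $\pi=(u,p)$ with $\|\pi\|\le1/2$, put

$$c_t(\pi):=\frac{a_t^*+u_t}{1+p_t},\qquad\sigma_\pi(x):=\sup_{t\in T}\langle c_t(\pi),x\rangle.$$

The slacks equal $(1+p_t)(1-\langle c_t(\pi),x\rangle)$, so the boundary of the feasible set is $\{x\mid\sigma_\pi(x)=1\}$. For two such perturbations we have

$$\|c_t(\pi)-c_t(\pi')\|\le\big(2+4(M+1)\big)\|\pi-\pi'\|\le10M\|\pi-\pi'\|.\tag{2.4}$$

Given $\pi$, we say that an index $t\in S\subset T$ *dominates $S$ at $y$* if

$$\langle c_t(\pi),y\rangle>\sup_{s\in S\setminus\{t\}}\langle c_s(\pi),y\rangle.$$

Both of our porosity theorems are proved by selecting a subfamily $S$ and relaxing all the other constraints. The next lemma justifies this procedure.

**LEMMA 2.5** (relaxation outside a subfamily). *Let $b_t=1$ for all $t$, let $R\ge1$, and let $0<\varepsilon\le1/10$. Suppose that $S\subset T$ and $f_t\in X^*$, $t\in S$, satisfy $\|f_t-a_t^*\|\le\varepsilon$ and*

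$$\sup_{t\in S}\langle f_t,y\rangle\ge1-\varepsilon\quad\text{whenever }\sigma_0(y)=1\text{ and }\|y\|\le R.\tag{2.5}$$

*Define $\bar\pi$ by $(\bar u_t,\bar p_t):=(f_t-a_t^*,0)$ for $t\in S$ and $(\bar u_t,\bar p_t):=(0,4\varepsilon)$ for $t\notin S$. Let $\|\pi-\bar\pi\|\le\varepsilon/(20MR)$. Assume that every $x$ with $\sup_{t\in S}\langle c_t(\pi),x\rangle=1$ is a limit of points at which some index dominates $S$. Then $\pi$ is $R$-faceted.*

*Proof.* Let $x\in B_R$ and $\sigma_\pi(x)=1$. By (2.4) we have $|\langle c_t(\pi)-c_t(\bar\pi),x\rangle|\le\varepsilon/2$ for all $t$. We claim that

$$\langle c_t(\pi),x\rangle\le1-\varepsilon/2\quad\text{for all }t\notin S.\tag{2.6}$$

Otherwise $\sigma_0(x)>(1+4\varepsilon)(1-\varepsilon)\ge1$. Applying (2.5) to $x/\sigma_0(x)$, we get

$$\sup_{t\in S}\langle f_t,x\rangle\ge(1+4\varepsilon)(1-\varepsilon)^2\ge1+\varepsilon.$$

Hence $\sigma_\pi(x)\ge1+\varepsilon/2$, a contradiction.

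It follows from (2.6) that $\sup_{t\in S}\langle c_t(\pi),x\rangle=1$. Thus there are $y_n\to x$ at which some index dominates $S$. By (2.6) again, this index dominates $T$ at $y_n$ for large $n$. The points $y_n/\sigma_\pi(y_n)$ are then facet points, and they converge to $x$. ∎

## 3. Right-hand side perturbations and characterizations of Asplund decision spaces.

In this section the coefficients are fixed. A set $K\subset X^*$ is *fragmented* if each of its nonempty subsets has nonempty relatively weak* open subsets of arbitrarily small norm diameter. We use the classical theorem that $X$ is Asplund if and only if the unit ball of $X^*$ is fragmented; see [17] and [7, section I.5].

The first lemma is a version of a standard argument from that theory. We prove it in the form needed here.

**LEMMA 3.1** (small slices in a dense set of directions). *Let $K\subset X^*$ be weak\* compact and fragmented, and let $\emptyset\ne C\subset[0,\lambda]K$ for some $\lambda>0$. Put $\sigma(y):=\sup_{c\in C}\langle c,y\rangle$. For every nonempty open set $W\subset X$ and every $\delta>0$, there are $y\in W$ and $\alpha>0$ such that*

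$$\operatorname{diam}\{c\in C\mid\langle c,y\rangle>\sigma(y)-\alpha\}<\delta.$$

*Proof.* Give $K$ the weak* topology. Consider the compact sets $Z\subset[0,\lambda]\times K$ satisfying

$$\sigma(y)=\max_{(\tau,k)\in Z}\tau\langle k,y\rangle\quad\text{for all }y\in W.$$

The closure of $\{(\tau,k)\mid\tau k\in C\}$ is one of them. By compactness and Zorn's lemma there is a minimal one, which we call $Z$.

Apply fragmentability to the projection of $Z$ into $K$, and then restrict $\tau$ to a short interval. This gives a nonempty relatively open set $V\subset Z$ whose image $V'$ under $(\tau,k)\mapsto\tau k$ has diameter at most $\delta/5$.

By minimality, the supremum over $Z\setminus V$ is smaller than $\sigma(y)$ at some $y\in W$. By continuity, the same is true on a ball $y+\rho\mathbb B\subset W$. On this ball $\sigma$ coincides with the support function of $V'$. Fixing $v\in V'$, we obtain

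$$\sigma(y+h)\le\sigma(y)+\langle v,h\rangle+\rho\delta/5\quad\text{for }\|h\|\le\rho.$$

Put $\alpha:=\rho\delta/5$. If $c\in C$ and $\langle c,y\rangle>\sigma(y)-\alpha$, it follows that $\langle c-v,h\rangle\le2\rho\delta/5$ for $\|h\|\le\rho$. Thus $\|c-v\|\le2\delta/5$, which proves the lemma. ∎

**THEOREM 3.2** (porosity of the exceptional right-hand sides). *Assume that $K:=\operatorname{cl}^*\{a_t^*\mid t\in T\}$ is fragmented, as is always the case when $X$ is Asplund. Then $N_r$ is porous for every $b\colon T\to\mathbb R$ and every $r>0$.*

*Proof.* By Lemma 2.4 it suffices to prove that $N_R$ is porous at the origin when $R\ge1$, $b_t=1$, and the coefficients lie in $[0,\lambda]K$ for some $\lambda>0$.

Let $0<\varepsilon\le1/10$ and $\delta:=\varepsilon/R$. Choose a maximal set $S\subset T$ such that $\|a_s^*-a_t^*\|\ge\delta$ for distinct $s,t\in S$. Every coefficient is within $\delta$ of one indexed by $S$, so (2.5) holds with $f_t:=a_t^*$. Take any $\pi=(0,p)$ with

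$$\|p-4\varepsilon\chi_{T\setminus S}\|\le\frac{\varepsilon}{40MR}.\tag{3.1}$$

By (2.4) we have $\|c_t(\pi)-a_t^*\|\le\delta/4$ for $t\in S$. The functionals $c_t(\pi)$, $t\in S$, therefore have mutual distances at least $\delta/2$. They also belong to $[0,2\lambda]K$.

By Lemma 3.1, every nonempty open subset of $X$ contains a point $y$ that defines a slice of this family of diameter less than $\delta/2$. Such a slice contains exactly one member, whose index dominates $S$ at $y$. Lemma 2.5 now shows that $p$ is $R$-faceted. Since the ball (3.1) lies in $5\varepsilon\mathbb B$, the set $N_R$ is porous at the origin. ∎

For the converse we need a subfamily without isolated points in which any open piece can be singled out by a vector of controlled norm. The construction adapts Stegall's construction of Haar systems [20]. It is carried out here inside a given compact set and without separability.

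**LEMMA 3.3** (subfamilies of nonfragmented sets). *Let $K\subset X^*$ be weak\* compact and not fragmented. Then there are $C>0$ and a nonempty countable set $D\subset K$ without weak\* isolated points that has the following property. For every nonempty relatively weak\* open set $U\subset D$ there is $y\in X$ with*

$$\|y\|\le C,\qquad\sup_{k\in U}\langle k,y\rangle\ge\tfrac78,\qquad\sup_{k\in D\setminus U}\langle k,y\rangle\le\tfrac18.\tag{3.2}$$

*Proof.* All topological notions in this proof refer to the weak* topology. There are $\theta>0$ and a nonempty subset of $K$ all of whose nonempty relatively open subsets have diameter greater than $\theta$. Its closure has the same property, so we may assume that $K$ itself has it. Put $C:=3/\theta$.

We first claim that, for every nonempty open $V\subset K$ and every finite-dimensional subspace $E\subset X^*$, there are $k\in V$ and $y\in X$ with

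$$\|y\|\le C,\qquad\langle k,y\rangle=1,\qquad\langle e,y\rangle=0\ \text{ for all }e\in E.\tag{3.3}$$

Suppose that $\operatorname{dist}(k;E)\le\theta/3$ for all $k\in V$. Then finitely many closed norm balls of radius $\theta/2$ cover $V$. These balls are weak* closed, so one of them contains a nonempty open subset of $V$. This contradicts the choice of $\theta$. Hence $\operatorname{dist}(k;E)>\theta/3$ for some $k\in V$. This distance is the norm of the restriction of $k$ to the annihilator of $E$ in $X$, and (3.3) follows.

Next we construct nonempty open sets $U_w\subset K$, indexed by the finite binary words $w$, starting with $U_\emptyset:=K$. We also construct vectors $y_w\in C\mathbb B$ for the nonempty words. We require that $\operatorname{cl}^*U_{w0}\cup\operatorname{cl}^*U_{w1}\subset U_w$ and that, for distinct words $v,w$ of equal length,

$$\langle\cdot,y_w\rangle\ge\tfrac78\ \text{ on }\operatorname{cl}^*U_w,\qquad\langle\cdot,y_w\rangle\le\tfrac18\ \text{ on }\operatorname{cl}^*U_v.\tag{3.4}$$

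To construct a new level, begin with arbitrary nonempty open sets whose closures lie in the required parent sets. Then treat the words $w$ of this level one at a time. For each word $v\ne w$ of this level, choose a point $k_v$ in the current set $U_v$. Apply (3.3) to $U_w$ and the span of these points to obtain $k_w$ and $y_w$. Shrink all sets of this level to neighborhoods of the chosen points so that (3.4) holds for this $w$. Later shrinking preserves these inequalities.

By compactness, the set $\bigcap_n\bigcup_{|w|=n}\operatorname{cl}^*U_w$ meets every $\operatorname{cl}^*U_w$. By Zorn's lemma it has a minimal closed subset $L$ that still meets all of them. Put $L_w:=L\cap\operatorname{cl}^*U_w$. By (3.4), the sets $L_w$ of each level partition $L$.

If $V\subset L$ is nonempty and relatively open, then by minimality $L\setminus V$ misses some $\operatorname{cl}^*U_w$. Thus $L_w\subset V$, and we may take $w$ nonempty. Form $D$ by choosing one point from each $L_w$. Every such $V$ then contains infinitely many points of $D$, and $y_w$ satisfies (3.2) for $U=V\cap D$. ∎

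**THEOREM 3.4** (open pieces of the boundary without active constraints). *Assume that $\{a_t^*\mid t\in T\}$ is weak\* compact and not fragmented. Then there are a bounded function $b\ge1$ and $r>0$ with the following property. For a dense set of parameters $p$ in the ball $\{\|p\|<1/8\}\subset\Omega$, the set $B_r\cap\operatorname{bd}\mathcal F(p)$ has a nonempty relatively open subset on which $T_0(p,x)=\emptyset$. In particular, $N_r$ is dense in this ball.*

*Proof.* Take $C$ and $D$ from Lemma 3.3. Choose distinct indices $t_1,t_2,\dots$ whose coefficients enumerate $D$ without repetition. Give $I:=\{t_1,t_2,\dots\}$ the weak* topology of $D$. Put $r:=2C$, and define $b_t:=1$ on $I$ and $b_t:=Mr+2$ elsewhere. If $\|p\|<1/8$, the origin is a strong Slater point, and the slacks with indices outside $I$ exceed $1$ on $B_r$.

Let $q\in l_\infty(T)$ take finitely many values, and let $\eta>0$ satisfy $\|q\|+\eta<1/8$. Define

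$$p_{t_n}:=q_{t_n}+\eta/n\quad\text{for }n\in\mathbb N,\qquad p_t:=q_t\quad\text{for }t\notin I.$$

Parameters of this form are dense in the ball under consideration. We show that each of them has the required property.

Among the nonempty open sets $U\subset I$, choose one for which $m:=\min_Uq$ is largest. Then $q\ge m$ on $U$, and $q$ takes the value $m$ in every nonempty open subset of $U$. Since $I$ has no isolated points, it does so infinitely often in each such subset. With $\sigma_U(x):=\sup_{t\in U}\langle a_t^*,x\rangle$, it follows that

$$\inf_{t\in U}s_t(p,x)=1+m-\sigma_U(x)\quad\text{for all }x\in X.\tag{3.5}$$

Indeed, the inequality "$\ge$" is clear. For the opposite one, let $\varepsilon>0$. The nonempty open set $\{t\in U\mid\langle a_t^*,x\rangle>\sigma_U(x)-\varepsilon\}$ contains indices $t_n$ with $q_{t_n}=m$ and $n$ arbitrarily large.

Take $y$ from (3.2), and put $x_0:=(1+m)y/\sigma_U(y)$. The scalar factor here lies in $(0,9/7]$. Hence $x_0\in B_r$ and

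$$s_t(p,x_0)\ge\tfrac78-\tfrac9{56}=\tfrac57\quad\text{for }t\in I\setminus U.$$

Thus all slacks with indices outside $U$ exceed $1/2$ on an open neighborhood $W\subset B_r$ of $x_0$. By (2.1) and (3.5),

$$W\cap\operatorname{bd}\mathcal F(p)=\{x\in W\mid\sigma_U(x)=1+m\}.$$

This set contains $x_0$. At each of its points we have $s_t(p,x)\ge p_t-m>0$ for all $t\in U$, so no constraint is active. ∎

Theorems 3.2 and 3.4 give a criterion in terms of the initial data: *a weak\* compact coefficient set is fragmented if and only if $N_r$ is nowhere dense for all $b$ and $r$.* The compactness assumption holds, in particular, when $T$ is compact and $t\mapsto a_t^*$ is weak* continuous. For decision spaces we obtain the following characterization.

**THEOREM 3.5** (characterizations of Asplund spaces). *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is Asplund.*

(ii) *For every system* (1.1) *in $X$ with bounded coefficients and every $r>0$, the set $N_r$ is porous.*

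(iii) *For every such system with bounded feasible sets, the faceted parameters contain an open dense subset of $\Omega$.*

(iv) *For every such system with bounded feasible sets, there is an open dense set of $p\in\Omega$ for which the points with at least one active constraint are dense in $\operatorname{bd}\mathcal F(p)$.*

*Proof.* Implication (i)$\Rightarrow$(ii) is Theorem 3.2.

To prove (ii)$\Rightarrow$(iii), note that $\mathcal F(q)\subset\mathcal F(p+\chi_T)$ whenever $\|q-p\|\le1$. Hence, near each $p\in\Omega$, being faceted is the same as being $r$-faceted for one sufficiently large $r$. Implication (iii)$\Rightarrow$(iv) is immediate.

If $X$ is not Asplund, apply Theorem 3.4 with $T$ equal to the unit ball of $X^*$ and $a_t^*:=t$. The feasible sets are bounded because $b$ is bounded. Thus (iv) fails. ∎

If we ask only for a residual set of faceted parameters, a larger class of spaces is allowed.

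**COROLLARY 3.6** (dense images of Asplund spaces). *Suppose that there is a bounded linear operator $J\colon Y\to X$ with dense range, where $Y$ is Asplund. Then, for every system* (1.1) *with bounded coefficients, the parameters in $\Omega$ that are not faceted form a $\sigma$-porous set.*

*Proof.* Consider the system in $Y$ with data $(J^*a_t^*,b_t)$. Its slacks at $y$ are $s_t(p,Jy)$. Since $J$ has dense range, the two systems have the same set $\Omega$. Moreover, $y$ is a boundary point or a facet point of the new system exactly when $Jy$ is one of the original system. By Theorem 3.2, the parameters that are not faceted for the new system form a $\sigma$-porous set.

Let $p$ be faceted for the new system, and let $x\in\operatorname{bd}\mathcal F(p)$. Choose a strong Slater point $J\widehat y$, and let $j$ be the Minkowski functional of $\mathcal F(p)-J\widehat y$. It is continuous, and $j(x-J\widehat y)=1$. Take $y_n$ with $Jy_n\to x$. For large $n$ the points

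$$\widehat y+\frac{y_n-\widehat y}{j(Jy_n-J\widehat y)}$$

are boundary points of the new system, and their images converge to $x$. Approximating them by facet points shows that $x$ is a limit of facet points. ∎

By the factorization theorem of [6], every weakly compactly generated space is a dense continuous linear image of a reflexive space. The corollary therefore covers all these spaces, including the separable ones. In $l_1$, $L_1[0,1]$, and $\mathcal C[0,1]$, the exceptional set is thus always $\sigma$-porous, although it can be dense in a ball.

The next example shows that some assumption on $X$ is needed. It applies to $l_\infty$, to $L_\infty[0,1]$, and to the space of measures $\mathcal C[0,1]^*$.

*Example* 3.7 (a system with no faceted parameter). Let $X$ contain an isomorphic copy of $l_1(\mathfrak c)$. The space $l_\infty$ is a quotient of $l_1(\mathfrak c)$, and the quotient map extends to $X$ by the Hahn–Banach theorem applied coordinatewise. Hence there is a bounded linear surjection

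$$Q\colon X\to l_\infty/c_0=\mathcal C(T),\qquad T:=\beta\mathbb N\setminus\mathbb N.$$

The compact space $T$ has a base of clopen sets and no isolated points, and its nonempty $G_\delta$ subsets have nonempty interior; see [21]. Consider the system $(Qx)(t)\le p_t$, $t\in T$. Here $\Omega=l_\infty(T)$.

Fix $p$, and write $m(V):=\inf_Vp$ for nonempty clopen sets $V$. Starting from $V_0:=T$, choose nonempty clopen sets $V_n\subset V_{n-1}$ with

$$m(V_n)\ge\sup\{m(V)\mid V\subset V_{n-1}\}-1/n.$$

Their intersection contains a nonempty clopen set $U$. For every nonempty clopen $V\subset U$ and every $n$,

$$m(U)\le m(V)\le m(V_n)+1/n\le m(U)+1/n.$$

Thus $p$ has the same infimum $m:=m(U)$ on all nonempty open subsets of $U$.

Choose $x_0$ with $Qx_0=m$ on $U$ and $Qx_0=-\|p\|-1$ elsewhere. Then $x_0\in\operatorname{bd}\mathcal F(p)$, and the slacks with indices outside $U$ exceed $1/2$ near $x_0$. Let $x$ be a boundary point near $x_0$, and let $\varepsilon>0$. By (2.1), the open set $\{t\in U\mid(Qx)(t)>m-\varepsilon\}$ is nonempty. It contains infinitely many $t$ with $p_t<m+\varepsilon$, so $T_{2\varepsilon}(p,x)$ is infinite. All boundary points near $x_0$ are therefore singular, and $p$ is not faceted.

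*Remark* 3.8 (role of the restrictions).

(i) Singular points cannot in general be removed altogether. If $X$ is infinite-dimensional and $p\in\Omega$, every extreme point of $\mathcal F(p)$ is singular. Otherwise one could move from it in both directions along the common kernel of finitely many coefficients. In infinite-dimensional reflexive spaces, a bounded set $\mathcal F(p)$ with $p\in\Omega$ thus always has singular points.

(ii) The restriction to a ball in Theorem 3.2 is needed even in $\mathbb R^3$. Let $T$ be the unit circle, and consider $\langle t,\xi\rangle-\zeta\le p_t$ for $(\xi,\zeta)\in\mathbb R^2\times\mathbb R$. For $p$ with finitely many values, choose an open set $U\subset T$ maximizing $m=\min_Up$, as in the proof of Theorem 3.4. Take $t_0\in U$. For large $\lambda$, the point $(\lambda t_0,\lambda-m)$ lies on the boundary, and its slacks with indices outside $U$ exceed $1$. The argument for (3.5) shows that all nearby boundary points are singular. Hence the parameters that are not faceted are dense.

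(iii) In Theorem 3.4 it is not enough that the weak* closure of the coefficient set fail to be fragmented. For $X=l_\infty$ with the coordinate functionals, this closure is $\beta\mathbb N$, which is not fragmented. Yet every $p\in\Omega$ is faceted: make one almost active coordinate active and lower all the others by a small constant.

We do not know an exact description of the spaces for which the conclusion of Corollary 3.6 holds.

## 4. Perturbations of the coefficients in arbitrary Banach spaces.

We now turn to system (1.2). Without fragmentability, separating the coefficients in norm no longer produces dominating indices. We instead move the selected coefficients so that each is separated from all the others by a vector, with a uniform margin.

The transfinite selection below is in the spirit of Partington's renorming [18]. It uses two scales. A new functional is added only where the earlier ones fall short by $\varepsilon$, while points and functionals are moved by a smaller amount $\delta$. As before, $\sigma_0(y)=\sup_{t\in T}\langle a_t^*,y\rangle$.

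**LEMMA 4.1** (uniformly exposed subfamilies). *Let $X$ be infinite-dimensional, let $R\ge1$ and $0<\varepsilon\le1/10$, and put $\delta:=\varepsilon/(4(M+R))$. Then there are a set $S\subset T$ and pairs $(x_t,f_t)\in X\times X^*$, $t\in S$, such that* (2.5) *holds and, for all $t\in S$,*

$$\|f_t-a_t^*\|\le\delta,\qquad\|x_t\|\le2R,\qquad\langle f_t,x_t\rangle\ge1+\delta^2/4,\tag{4.1}$$

$$\langle f_s,x_t\rangle\le1\quad\text{for all }s\in S\setminus\{t\}.\tag{4.2}$$

*If the coefficient set is symmetric, the same conclusion holds with the pairings in* (2.5) *and* (4.2) *replaced by their absolute values.*

*Proof.* Put $\Sigma:=\{y\mid\sigma_0(y)=1,\ \|y\|\le R\}$. If $\Sigma$ is empty, take $S=\emptyset$. Otherwise let $\kappa$ be the density character of $X$, regarded as an initial ordinal. Let $(y_\alpha)_{\alpha<\kappa}$ be dense in $\Sigma$, with repetitions allowed.

We select at most one index at each stage $\alpha<\kappa$. Let $S_\alpha$ be the set of indices selected before stage $\alpha$, and write $y:=y_\alpha$. If $\langle f_s,y\rangle>1-\varepsilon$ for some $s\in S_\alpha$, select nothing. Suppose instead that

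$$\langle f_s,y\rangle\le1-\varepsilon\quad\text{for all }s\in S_\alpha.\tag{4.3}$$

The closed span of $y$ and $\{x_s\mid s\in S_\alpha\}$ is a proper subspace of $X$. Indeed, it is finite-dimensional if $\kappa$ is countable, and it has density character less than $\kappa$ otherwise. Choose a norm-one functional $h$ that vanishes on it, and a unit vector $z$ with $\langle h,z\rangle\ge3/4$. Put

$$w:=y+\delta z,\qquad x:=w/\sigma_0(w).$$

Since $|\sigma_0(w)-1|\le M\delta\le1/40$, we have $\sigma_0(x)=1$, $\|x\|\le2R$, and $\langle h,x\rangle\ge\delta/2$.

Choose $t\in T$ with $\langle a_t^*,x\rangle\ge1-\delta^2/4$. Then

$$\langle a_t^*,y\rangle\ge(1-\delta^2/4)(1-M\delta)-M\delta\ge1-3M\delta.\tag{4.4}$$

This index is new. If it belonged to $S_\alpha$, then (4.1) and (4.4) would give $\langle f_t,y\rangle\ge1-(3M+R)\delta>1-\varepsilon$, contrary to (4.3). We may therefore select $t$ and define

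$$x_t:=x,\qquad f_t:=a_t^*+\delta h.$$

Conditions (4.1) hold by construction. To check (4.2), let $s\in S_\alpha$. The choice of $h$ gives

$$\langle f_t,x_s\rangle=\langle a_t^*,x_s\rangle\le\sigma_0(x_s)=1.$$

On the other hand, (4.3) and $\|f_s\|\le2M$ give

$$\langle f_s,w\rangle\le1-\varepsilon+2M\delta\le1-M\delta\le\sigma_0(w),$$

so $\langle f_s,x_t\rangle\le1$. Thus (4.2) is preserved. Finally, $\langle f_t,y\rangle=\langle a_t^*,y\rangle>1-\varepsilon$ by (4.4).

Let $S$ consist of all the selected indices. Then $\sup_{t\in S}\langle f_t,y_\alpha\rangle>1-\varepsilon$ for every $\alpha$, and (2.5) follows by density.

In the symmetric case, use $|\langle f_s,y\rangle|$ in the selection test and in (4.3). Since now $|\langle a_t^*,x_s\rangle|\le1$, both estimates proving (4.2) hold for the absolute values. The rest of the construction is unchanged. ∎

**THEOREM 4.2** (dense facets under full perturbations). *Consider system* (1.2) *with bounded coefficients in an arbitrary Banach space $X$. For every $r>0$, the set $\widetilde N_r$ is porous of order $2$ at every point of $\widetilde\Omega$. Consequently, the $r$-faceted perturbations contain an open dense subset of $\widetilde\Omega$, and the faceted ones are residual in $\widetilde\Omega$.*

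*Proof.* By Lemma 2.4 it suffices to consider $\widetilde N_R$ at the origin, with $R\ge1$ and $b_t=1$.

If $X$ is finite-dimensional, the proof of Theorem 3.2 applies to every $\pi$ within $\varepsilon/(40MR)$ of $(0,4\varepsilon\chi_{T\setminus S})$, with $K$ replaced by the dual unit ball. This gives porosity of order $1$, and hence of order $2$.

Let $X$ be infinite-dimensional and $0<\varepsilon\le1/10$. Take $\delta$, $S$, $x_t$, and $f_t$ from Lemma 4.1, and define $\bar\pi$ as in Lemma 2.5. Suppose that

$$\|\pi-\bar\pi\|\le\frac{\delta^2}{320MR}.\tag{4.5}$$

By (2.4) we have $\|c_t(\pi)-f_t\|\le\delta^2/(32R)$ for $t\in S$. Therefore (4.1) and (4.2) yield

$$\langle c_t(\pi)-c_s(\pi),x_t\rangle\ge\delta^2/8\quad\text{for distinct }s,t\in S.$$

Let $\sup_{s\in S}\langle c_s(\pi),x\rangle=1$ and $\tau>0$. Choose $t\in S$ with $\langle c_t(\pi),x\rangle\ge1-\tau\delta^2/16$. Then

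$$\langle c_t(\pi)-c_s(\pi),x+\tau x_t\rangle\ge\tau\delta^2/16\quad\text{for all }s\in S\setminus\{t\}.$$

Thus $t$ dominates $S$ at a point within $2R\tau$ of $x$. Since $\tau$ is arbitrary, Lemma 2.5 shows that $\pi$ is $R$-faceted.

The ball (4.5) lies in $5\varepsilon\mathbb B$, and its radius is a fixed multiple of $\varepsilon^2$. This proves the porosity assertion, from which the others follow. ∎

We conclude by applying Lemma 4.1 to the system that describes the unit ball. An equivalent norm $\nu$ on $X$ has *property* $(\beta)$ [14] if there are $\rho\in[0,1)$ and pairs $(x_i,f_i)\in X\times X^*$ such that

$$\nu=\sup_i|\langle f_i,\cdot\rangle|,\qquad\nu(x_i)=\langle f_i,x_i\rangle=1,\qquad|\langle f_j,x_i\rangle|\le\rho\ \text{ for }j\ne i.\tag{4.6}$$

The equivalent norms on $X$ form a Baire space under the metric $d(\nu,\nu'):=\sup_{x\in\mathbb B}|\nu(x)-\nu'(x)|$.

**COROLLARY 4.3** (approximation and generic differentiability of norms). *Let $X$ be a real Banach space.*

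(i) *The norms with property $(\beta)$ are dense among the equivalent norms on $X$.*

(ii) *The equivalent norms that are Fréchet differentiable on a dense $G_\delta$ subset of $X$ form a residual set; i.e., $X$ is almost Asplund.*

*Proof.* For (i) it suffices to approximate the given norm, since the argument applies to every equivalent one. In finite dimensions we use polyhedral norms. They satisfy (4.6) with one relative interior point $x_i$ from each pair of opposite facets.

In infinite dimensions, apply the symmetric version of Lemma 4.1 to the dual unit ball with $M=R=1$. Put $\nu:=\sup_{t\in S}|\langle f_t,\cdot\rangle|$. Then

$$(1-\varepsilon)\|x\|\le\nu(x)\le(1+\varepsilon)\|x\|\quad\text{for all }x\in X.$$

Moreover, $\nu(x_t)=\langle f_t,x_t\rangle\ge1+\delta^2/4$. The pairs $(x_t/\nu(x_t),f_t)$ satisfy (4.6) with $\rho=(1+\delta^2/4)^{-1}$, which proves (i).

To prove (ii), let $O_n(\nu)$ be the set of $x\in X$ for which there is $\eta>0$ with

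$$\sup_{\|h\|\le\eta}\big[\nu(x+h)+\nu(x-h)-2\nu(x)\big]<\eta/n.\tag{4.7}$$

These sets are open and decrease with $n$. By convexity, their intersection is the set of points of Fréchet differentiability of $\nu$. Let $G_n$ be the set of norms $\nu$ such that every point of $n\mathbb B$ is within $1/n$ of $O_n(\nu)$. If $\nu\in\bigcap_nG_n$, then every $O_k(\nu)$ is dense, so $\nu$ has the required property. In view of (i), it remains to show that each norm $\nu_0$ satisfying (4.6) is an interior point of $G_n$.

Given $x\in X$ and $\tau>0$, put $\gamma:=\tau(1-\rho)/2$. Choose $i$ with $\langle f_i,x\rangle\ge\nu_0(x)-\gamma$, changing the signs of $x_i$ and $f_i$ if necessary. At $x':=x+\tau x_i$ we have

$$\langle f_i,x'\rangle\ge\nu_0(x)+\tau\rho+\gamma,\qquad|\langle f_j,x'\rangle|\le\nu_0(x)+\tau\rho\ \text{ for }j\ne i.$$

Hence $\nu_0=f_i$ on the $\nu_0$-ball of radius $\gamma/2$ about $x'$. Fixing a small $\tau$, we obtain $\eta\in(0,1]$ such that every $x$ is within $1/n$ of a point $x'$ for which $\nu_0$ is linear on $x'+\eta\mathbb B$.

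If $x\in n\mathbb B$, the left-hand side of (4.7) at $x'$ is then at most $4(n+2)\,d(\nu,\nu_0)$. Thus $\nu\in G_n$ whenever $d(\nu,\nu_0)<\eta/(4n(n+2))$, which completes the proof. ∎
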